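# Maximal Monotone Inclusions and the Cost of Evaluating Representative Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask whether the Fitzpatrick gap function of a monotone inclusion, or the gap function generated by any other convex representation of the operator, can be evaluated efficiently. We consider maps on $\mathbb R^n$ that satisfy a sector condition with condition number $\kappa>1$ and are accessed through their values and resolvents. One resolvent determines the Fitzpatrick gap within the factor $\Lambda=(\sqrt\kappa+1)^2/(4\sqrt\kappa)$. We prove that achieving any smaller fixed factor at all primal-dual points takes exponentially many queries in $n$, even for randomized algorithms, and however the representation is chosen for each operator. For maps given by polynomial-time programs, factors below $\Lambda-1$ cannot be achieved in polynomial time unless P = NP. For strongly monotone Lipschitz maps, the best factor attainable with subexponentially many queries is of order $\kappa$. For the Fitzpatrick gap of the gradients among these maps, it is $\frac12\ln\kappa+O(1)$.

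**Keywords** Maximal monotone operator · Fitzpatrick function · representative function · gap function · oracle complexity

**Mathematics Subject Classification (2020)** 47H05 · 90C33 · 90C60

## 1 Introduction

This article concerns the price of turning a monotone inclusion into a convex minimization problem. Borwein and Dutta [1] obtained a convex gap function for every maximal monotone inclusion from the Fitzpatrick function [2]. They showed that it is the smallest of the gap functions generated by convex representations of the operator. They also found it awkward to compute, even in one dimension [1, Example 6.7]. Since an operator usually has many representations, one may hope that giving up minimality will buy computability. We ask whether *any* representation can be evaluated efficiently, and how accurately.

Several candidates are available. Burachik and Svaiter [3] describe the whole family and its largest member, while Bauschke and Wang [4] and Ghoussoub [5] construct self-conjugate members. Closed forms are known for particular operators [6], as are tractable convex reformulations of special variational inequalities [7]. The strong Fitzpatrick inequality used in [1], and its resolvent form [9, 10], bound the gap from below. The accuracy certificates of Nemirovski, Onn and Rothblum [8] bound it from above at points produced by an algorithm. Oracle lower bounds such as those in [11], or the exponential bound of [12] for non-monotone problems, concern the search for an approximate solution. We know of no earlier lower bound on evaluation that applies to every representation.

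Our answer is negative, and for maps satisfying a sector condition it is exact. The resolvent inequality and an elementary converse locate the Fitzpatrick gap within a certain factor, using one query. No algorithm with subexponentially many queries improves this factor, for any representation. In particular, exact evaluation is exponentially hard for arbitrarily small Lipschitz perturbations of the identity, although the inclusions that prove this can be solved with a single query.

Hiding a random direction is a classical device in oracle complexity [13]. The work closest in method is that of Kornowski and Shamir [14], on the limits of efficient smoothing of Lipschitz functions. Our additional difficulty is that the function to be evaluated is not prescribed. We show that no argument confined to one evaluation point can give the exact factor. We therefore use convexity to compare runs of the algorithm at three points, none of which can locate the other two.

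The article is arranged as follows. Section 2 introduces the gap functions and the model of computation. Section 3 proves the main result. In Section 4, we determine what can be estimated at a single point, and then replace the oracle by an explicit program. Section 5 treats gradients, and Section 6 gives examples. The Appendix states two results that we quote.

## 2 Representations and Their Evaluation

### 2.1 Gap Functions

Write $q(z):=\langle x,x^*\rangle$ for $z=(x,x^*)\in\mathbb R^n\times\mathbb R^n$, and let $T$ be maximal monotone on $\mathbb R^n$. A *representation* of $T$ is a lower semicontinuous convex function $h\ge q$, possibly taking the value $+\infty$, which equals $q$ on $\operatorname{gph}T$. We denote the set of representations by $\mathcal H(T)$, and call $g_h:=h-q$ the *gap* of $h$.

Fitzpatrick [2] proved that $\mathcal H(T)$ has a least element $F_T$, whose gap

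$$G_T(z):=\sup_{z'\in\operatorname{gph}T}\{-q(z-z')\}$$

vanishes only on $\operatorname{gph}T$. Thus each $g_h(\cdot,x^*)$ is a convex gap function for the inclusion $x^*\in T(x)$. The function studied in [1] is $G_T(\cdot,0)$. Minimality of $F_T$ and convexity of $h$ give, for all $z$ and $d$,

$$G_T(z)\le g_h(z)\le q(d)+\tfrac12\big(g_h(z+d)+g_h(z-d)\big).\tag{1}$$

We shall use Minty's coordinates $[u,w]:=(u+w,u-w)$, in which $q([u,w])=\|u\|^2-\|w\|^2$.

### 2.2 Operators and Algorithms

Fix $0<\mu<L$ and put $\kappa:=L/\mu$. We consider three classes of maps $T:\mathbb R^n\to\mathbb R^n$.

(a) The class $\mathcal L_n(\kappa)$ consists of the $\mu$-strongly monotone, $L$-Lipschitz maps.

(b) The class $\mathcal S_n(\kappa)$ consists of the maps satisfying the *sector condition*

$$\langle T(x)-T(y)-\mu(x-y),\,T(x)-T(y)-L(x-y)\rangle\le0\quad\forall x,y.$$

Equivalently, $T-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz.

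(c) The class $\mathcal G_n(\kappa)$ consists of the gradients in $\mathcal L_n(\kappa)$.

We have $\mathcal G_n(\kappa)\subset\mathcal S_n(\kappa)\subset\mathcal L_n(\kappa)$; see [15, Theorem 2.1.12] for the first inclusion.

An *algorithm* receives a point $z$, makes at most $N$ adaptive queries, and returns $Z\in[0,+\infty]$. A query asks for $T(y)$ or $(I+\lambda T)^{-1}(y)$, with $y$ and $\lambda>0$ chosen freely. Randomization and arbitrary measurable computation are allowed.

**Definition 2.1** Let $K\ge1$. An algorithm is a *$K$-estimator* on a class of maps iff, for every $T$ in the class, there is $h\in\mathcal H(T)$ such that, for every input $z$,

$$\Pr\big[g_h(z)\le Z\le Kg_h(z)\big]\ge\tfrac23 .$$

The dependence of $h$ on $T$ is unrestricted.

Replacing $T$ by $cT$ and $h(x,x^*)$ by $c\,h(x,x^*/c)$ shows that only the ratio $\kappa$ matters. For $\mathcal S_n(\kappa)$ and $\mathcal G_n(\kappa)$ we normalize $\mu L=1$. On expansion, the sector condition then becomes

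$$\|w-w'\|\le\rho\|u-u'\|\qquad\forall\,[u,w],[u',w']\in\operatorname{gph}T,\tag{2}$$

where

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\quad\text{We set}\quad\Lambda:=\frac1{1-\rho^2}=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.\tag{3}$$

Condition (2) says that the reflected resolvent is $\rho$-Lipschitz. Note that $\Lambda-1=\rho^2\Lambda$.

## 3 The Best Approximation Factor

### 3.1 One Resolvent

The first inequality below is that of Carlier [9], in the form given in [10].

**Proposition 3.1 (One query)** *Let $T$ be maximal monotone and satisfy (2) for some $\rho<1$. For $z=(x,x^*)$, put $r:=\|x-(I+T)^{-1}(x+x^*)\|$. Then*

$$r^2\le G_T(z)\le\frac{r^2}{1-\rho^2}.$$

**Proof:** Write $z=[u,w]$ and $y:=(I+T)^{-1}(x+x^*)$. The graph point $(y,x+x^*-y)$ has the form $[u,w_0]$ with $\|w-w_0\|=r$. This gives the lower bound. For any graph point $[u',w']$, put $t:=\|u-u'\|$. By (2),

$$\|w-w'\|^2-t^2\le(r+\rho t)^2-t^2\le\frac{r^2}{1-\rho^2}.\qquad\square$$

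### 3.2 Triangular Operators

Split $\mathbb R^n=X\times Y$ orthogonally. Given a $\rho$-Lipschitz map $f:X\to Y$, with $\rho\le1$, define

$$T_f(\xi,\zeta):=(\xi,\ \zeta-2f(\xi)).$$

Its graph consists of the points $[(\xi,\zeta-f(\xi)),(0,f(\xi))]$, so (2) holds. The Cauchy–Schwarz inequality shows that $T_f$ is monotone with modulus $1-\rho$. Its Lipschitz constant is at most the norm of $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$, which is $1+\sqrt2$.

A query to $T_f$ at $(\xi,\zeta)$ is answered by one value of $f$, namely $f(\xi)$ or $f(\xi/(1+\lambda))$. We may therefore regard the algorithm as querying $f$.

The point $z(\xi,\tau):=[(\xi,0),(0,\tau)]$ lies on the graph exactly when $\tau=f(\xi)$. For $h\in\mathcal H(T_f)$, write $g(\xi,\tau):=g_h(z(\xi,\tau))$. Then (1) yields

$$g(\xi,f(\xi))=0,\qquad g(\xi,\tau)\ge\|f(\xi+d)-\tau\|^2-\|d\|^2,\tag{4}$$

and

$$g(\xi,\tau)\le\|d\|^2+\tfrac12\big(g(\xi+d,\tau)+g(\xi-d,\tau)\big).\tag{5}$$

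Throughout, $\theta$ denotes a uniformly random element of $\{\pm m^{-1/2}\}^m$, and

$$\Gamma_\theta:=\{\xi\in\mathbb R^m:|\langle\xi,\theta\rangle|\le\varepsilon\|\xi\|\}.$$

By Proposition A.1, any $N$ points chosen independently of $\theta$ all lie in $\Gamma_\theta$, except with probability at most

$$2Ne^{-m\varepsilon^2/2}.\tag{6}$$

### 3.3 The Lower Bound

**Theorem 3.1 (Lower bound for every representation)** *Let $0<\rho<1$ and $1\le K<1/(1-\rho^2)$. There is $c=c(\rho,K)>0$ such that, for all $n\ge2$, every $K$-estimator on the class*

$$\{T_f:\ f:\mathbb R^{n-1}\to\mathbb R\text{ is }\rho\text{-Lipschitz}\}$$

*has $N\ge ce^{cn}$.*

**Proof:** We may assume $K>1$. Put $m:=n-1$. We shall follow the output of the algorithm on a wide, shallow bump. Repeated use of (5) will force this output to be small, while (4) will force it to be large.

*Step 1: Constants.* Choose $0<\sigma<\rho$ with $K<1/(1-\sigma^2)$, and put

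$$s_j:=\sigma\frac{K^j-1}{K-1},\qquad a_j:=K^j\frac{K^j-1}{K-1}.$$

Since $a_j/s_j^2\to(K-1)/\sigma^2<1/(1-\sigma^2)$, we can fix $k\ge1$ with $a_k<s_k^2/(1-\sigma^2)$. Let $R_j:=K^j$ for $0\le j<k$, and let $R_k:=\sigma s_k/(1-\sigma^2)$. Then $s_0=a_0=0$,

$$s_{j+1}=s_j+\sigma R_j,\qquad a_{j+1}=K(R_j^2+a_j)\qquad(j<k),\tag{7}$$

and

$$(s_k+\sigma R_k)^2-R_k^2=\frac{s_k^2}{1-\sigma^2}>a_k.\tag{8}$$

Set $\eta:=2^{-k}/12$, $\bar R:=\max_{j\le k}R_j$ and $M:=\bar R/\eta$. Choose $\beta>0$ so small that, for all $j\le k$,

$$2\beta<R_j\quad\text{and}\quad\frac{\sigma R_j}{R_j-2\beta}\le\frac{\sigma+\rho}2.$$

Finally, let $D:=2(M+\bar R)/(\rho-\sigma)$ and $\varepsilon:=\beta/(2D)\le\frac12$. None of these constants depends on $n$.

By taking the median of independent runs, we reduce the failure probability of the estimator to $\eta$. The new estimator makes $N'\le CN$ queries, where $C$ depends only on $\eta$. It suffices to derive a contradiction from

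$$2N'e^{-m\varepsilon^2/2}\le\eta.\tag{9}$$

*Step 2: Gluing three bumps.* Define the bump with centre $p$ and height $v$ by

$$b_{p,v}(\xi):=v\,(1-\|\xi-p\|/D)_+.$$

It is $\rho$-Lipschitz when $|v|\le M+\bar R$.

Let $v\in[0,M]$ and $R\in\{R_0,\dots,R_k\}$, and let $v'$ be one of $v\pm\sigma R$. Let $\gamma:\mathbb R\to\mathbb R$ be the continuous even function that equals $v$ on $[0,\beta]$, equals $v'$ on $[R-\beta,\infty)$, and is affine in between. With $P:=\{p,\,p+R\theta,\,p-R\theta\}$, put

$$f(\xi):=\gamma(\langle\xi-p,\theta\rangle)\,\big(1-\operatorname{dist}(\xi,P)/D\big)_+.\tag{10}$$

The Lipschitz constant of $f$ is at most $(\sigma+\rho)/2+(M+\bar R)/D=\rho$. We claim that

$$f=b_{p,v}\ \text{ on }p+\Gamma_\theta,\qquad f=b_{p\pm R\theta,\,v'}\ \text{ on }p\pm R\theta+\Gamma_\theta.\tag{11}$$

Indeed, let $p'\in P$ and $\xi\in p'+\Gamma_\theta$. If $\|\xi-p'\|\le2D$, then $|\langle\xi-p',\theta\rangle|\le\beta$. Hence $p'$ is the point of $P$ nearest to $\xi$, and $\gamma$ takes the stated height. If $\|\xi-p'\|>2D$, then the distance from $\xi$ to the line containing $P$ is at least $2D\sqrt{1-\varepsilon^2}>D$. In this case both functions vanish.

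*Step 3: Random bumps.* Let $p$ be Gaussian with mean zero and covariance $M^2I$, and let $v$ be uniform on $[0,M]$. Take $p$, $v$, $\theta$ and the coins of the algorithm to be independent. Let $\pi_j$ be the probability that the estimator, run on $b_{p,v}$ with input $z(p,v-s_j)$, returns more than $a_j$. For $j=0$ the input lies on the graph, so $\pi_0\le\eta$.

Call a run on a bump with centre $p'$ *blind* iff all its queries lie in $p'+\Gamma_\theta$. By (11), a blind run on one of the three bumps coincides with the run on $f$ that has the same input and coins. By (6) and (9), the run defining $\pi_j$ is blind except with probability $\eta$.

For fixed $\theta$ and $R\le\bar R$, replacing $p$ by $p\pm R\theta$ changes its law by at most $R/M\le\eta$ in total variation. The same holds when $v$ is replaced by $v-\sigma R$. Consequently, the law of $(p\pm R\theta,\,v-\sigma R,\,\theta)$ is within $2\eta$ of the law of $(p,v,\theta)$.

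*Step 4: Convexity keeps the output small.* Fix $j<k$. Use (10) with $R=R_j$ and $v'=v-\sigma R$, and put

$$\tau:=v-s_{j+1}=v'-s_j.$$

Run the estimator on $f$ with the three inputs $z(p,\tau)$ and $z(p\pm R\theta,\tau)$. Except with probability $3\eta$, all three outputs are valid estimates for the one representation assigned to $T_f$.

By Step 3, each outer run returns at most $a_j$, except with probability $\pi_j+3\eta$. If all three outputs are valid and both outer ones are at most $a_j$, then (5) and (7) show that the central output is at most $K(R_j^2+a_j)=a_{j+1}$. Except with probability $\eta$, the central run coincides with the run defining $\pi_{j+1}$. Therefore

$$\pi_{j+1}\le2\pi_j+10\eta.$$

It follows that $\pi_k+10\eta\le2^k\cdot11\eta=\frac{11}{12}$.

*Step 5: Minimality makes the output large.* Now use (10) with $R=R_k$ and $v'=v+\sigma R$. Since $f(p+R\theta)=v'$, (4) and (8) give $g(p,v-s_k)>a_k$ for every representation of $T_f$. The run on $f$ with input $z(p,v-s_k)$ thus returns more than $a_k$, except with probability $\eta$. It coincides with the run defining $\pi_k$, except with probability $\eta$. Hence $\pi_k\ge1-2\eta$, which contradicts Step 4. $\square$

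We arrive at our main result.

**Theorem 3.2 (The best factor)** *Let $\kappa>1$ and $n\ge2$.*

*i) On $\mathcal S_n(\kappa)$ there is a $\Lambda$-estimator making one query. If $1\le K<\Lambda$, every $K$-estimator has $N\ge ce^{cn}$, where $c=c(\kappa,K)>0$.*

*ii) On $\mathcal L_n(\kappa)$ there is a $\frac{\kappa+1}2$-estimator making one query. If $1\le K<\max\{\Lambda,\kappa/5\}$, every $K$-estimator has $N\ge ce^{cn}$, where $c=c(\kappa,K)>0$.*

**Proof:** Part i) follows from (3), Proposition 3.1 and Theorem 3.1.

For the upper bound in ii), normalize $L=1$. Let $(d,d^*)$ be the difference of two graph points. Then $2\langle d,d^*\rangle\ge(\|d\|^2+\|d^*\|^2)/\kappa$, which is (2) with $\rho^2=(\kappa-1)/(\kappa+1)$. Proposition 3.1 gives the factor $(\kappa+1)/2$.

The lower bound for $K<\Lambda$ follows from i). If $K<\kappa/5$, normalize $L=1+\sqrt2$ and take $\rho:=1-L/\kappa\in(0,1)$. The maps of Theorem 3.1 then lie in $\mathcal L_n(\kappa)$, and $1/(1-\rho^2)>\kappa/(2L)>\kappa/5$. $\square$

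**Remark 3.1** The equation $T_f(x)=(\xi^*,\zeta^*)$ has the solution $\bar x=(\xi^*,\zeta^*+2f(\xi^*))$, which costs one query. So the convex merit function $\|x-\bar x\|^2$ is trivial to evaluate for these maps. Our lower bounds concern gap functions that come from representations, and do not extend to arbitrary merit functions. $\diamond$

## 4 Estimates at a Single Point

### 4.1 Oracle Bounds

We now ask for much less. A number $Z$ is a *$K$-estimate at the origin* for $T$ iff

$$h(0,0)\le Z\le K\,h(0,0)\quad\text{for some }h\in\mathcal H(T).$$

Only the inclusion $0\in T(x)$ and the point $x=0$ are involved, and $h$ may be chosen after $Z$ is known. This freedom lowers the best factor by at most one.

**Theorem 4.1 (One point)** *Let $\kappa>1$, $n\ge4$ and $m:=\lfloor n/2\rfloor-1$.*

*i) On $\mathcal S_n(\kappa)$, one query yields a $\max\{1,\Lambda-1\}$-estimate at the origin.*

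*ii) Let $0<\delta<1$ and $1\le K<(1-\delta)^2(\Lambda-1)$. Suppose an algorithm returns a $K$-estimate at the origin with probability at least $2/3$ for every $T\in\mathcal S_n(\kappa)$. Then $N\ge\frac1{12}e^{\delta m/2}$.*

**Proof:** i) One resolvent gives the graph point $[0,w_0]$. Put $r:=\|w_0\|$. By (2), every $[u,w]\in\operatorname{gph}T$ satisfies

$$q([u,w])\ge\rho^{-2}\|w-w_0\|^2-\|w\|^2\ge\rho^{-2}\big(r^2-2\langle w,w_0\rangle\big)=:\ell([u,w]).$$

As $\ell$ is affine, $h:=\max\{F_T,\ell-t\}$ belongs to $\mathcal H(T)$ for each $t\ge0$. Choose $t$ with $\ell(0)-t=\min\{\Lambda,\rho^{-2}\}r^2$. Proposition 3.1 gives

$$\min\{\Lambda,\rho^{-2}\}r^2\le h(0,0)\le\Lambda r^2,$$

so $Z:=\Lambda r^2$ is as required.

ii) Take $X=\mathbb R^m\times\mathbb R^m$ and $Y=\mathbb R^2$, adding an unused coordinate to $X$ when $n$ is odd. Put $\varepsilon:=\sqrt\delta$. For nonzero $\xi\in\mathbb R^m$, define

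$$\alpha(\xi):=\big(\arccos\varepsilon-\angle(\xi,\mathbb R\theta)\big)_+,\qquad\Phi(\xi):=\|\xi\|\big(\sin\alpha(\xi),\cos\alpha(\xi)\big),$$

and let $\Phi(0):=0$. Since $|\alpha(\xi)-\alpha(\xi')|\le\angle(\xi,\xi')$, the law of cosines shows that $\Phi$ is $1$-Lipschitz. On $\Gamma_\theta$ we have $\Phi(\xi)=(0,\|\xi\|)$, while $\Phi(\pm R\theta)=R(\sqrt{1-\delta},\sqrt\delta)$ for $R\ge0$.

Fix $r>0$, write $\Phi_1$ for the first component of $\Phi$, and consider the $\rho$-Lipschitz maps

$$\begin{aligned}
f_0(\xi_1,\xi_2)&:=(r,\ \rho\|\xi_1\|),\\
f_+(\xi_1,\xi_2)&:=(r,0)+\rho\,\Phi(\xi_1),\\
f_-(\xi_1,\xi_2)&:=(r-\rho\,\Phi_1(\xi_2),\ \rho\|\xi_1\|).
\end{aligned}$$

For every $h\in\mathcal H(T_{f_+})$, inequality (4) with $d=(R\theta,0)$ gives

$$h(0,0)\ge r^2+2r\rho R\sqrt{1-\delta}-(1-\rho^2)R^2.\tag{12}$$

Maximizing over $R$, we obtain $h(0,0)\ge(1-\delta)\Lambda r^2$.

The map $f_-$ vanishes at $\pm(0,R\theta)$ for $R=r/(\rho\sqrt{1-\delta})$. By (4) and (5), every $h\in\mathcal H(T_{f_-})$ therefore satisfies

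$$h(0,0)\le\frac{r^2}{\rho^2(1-\delta)}.\tag{13}$$

By the hypothesis on $K$, valid outputs for $f_+$ and for $f_-$ lie in two disjoint intervals that do not depend on $\theta$. By (6), the run on either map coincides with the run on $f_0$, except with probability $2Ne^{-\delta m/2}$. Hence $2(\frac23-2Ne^{-\delta m/2})\le1$, which is the assertion. $\square$

**Remark 4.1** We have $\Lambda\le2$ exactly when $\kappa\le17+12\sqrt2$. In this range, one query gives the exact value at the origin of some representation. No argument at a single point can then prove any part of the lower bound in Theorem 3.2 i). This is why its proof compares three points. $\diamond$

### 4.2 Explicitly Given Operators

The obstruction persists when the algorithm can read a program for $T$. Call a family $(T_s)$ of maps, indexed by binary strings, *explicit* iff values and resolvents at rational arguments can be computed to $b$ bits in time polynomial in $|s|$, $b$ and the size of the arguments. The dimension may depend on $s$.

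**Theorem 4.2 (Explicit operators)** *Assume $\mathrm P\ne\mathrm{NP}$. Fix $\kappa>1$ and $1\le K<\Lambda-1$. There is an explicit family $(T_s)$ for which no deterministic polynomial-time algorithm, given $s$, returns a $K$-estimate at the origin whenever $T_s\in\bigcup_n\mathcal S_n(\kappa)$. If the estimate must be one for $h=F_{T_s}$, the same holds for $1\le K<\Lambda$.*

**Proof:** Choose rationals $\sigma,\varepsilon\in(0,1)$ with $\sigma(1+\varepsilon)\le\rho$. We may take $\nu:=\sigma(1-\varepsilon)$ as close to $\rho$ as we wish.

Let $s$ encode two Boolean formulas $A,B$ in $k\ge1$ variables, and let $p$ be the least prime exceeding $64k/\varepsilon^6$. Identify $a\in\{0,1\}^k$ with the polynomial $\sum_ia_it^{i-1}$ over $\mathbb F_p$. As in DeVore [16], let $\theta_a\in\mathbb R^{\mathbb F_p\times\mathbb F_p}$ be the unit vector that equals $p^{-1/2}$ on the graph of this polynomial and vanishes elsewhere. Define

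$$d_A(\xi):=\max\Big(\{0\}\cup\big\{|\langle\xi,\theta_a\rangle|-\varepsilon\|\xi\|:\ a\text{ satisfies }A\big\}\Big).$$

This function is $(1+\varepsilon)$-Lipschitz. If $a$ satisfies $A$, then $d_A(\pm R\theta_a)=(1-\varepsilon)R$ for $R\geq0$. Let $T_s:=T_f$, where

$$f:=1+\sigma(d_A-d_B).$$

We first check that the family is explicit. For $\xi\ne0$, let $E$ be the set of indices $i$ with $\xi_i^2\ge\varepsilon^2\|\xi\|^2/(4p)$. Then $|E|\le4p/\varepsilon^2$. Suppose $|\langle\xi,\theta_a\rangle|>\varepsilon\|\xi\|$. Indices outside $E$ contribute at most $\varepsilon\|\xi\|/2$ to this inner product. By the Cauchy–Schwarz inequality, the graph of $a$ therefore contains more than $\varepsilon^2p/4>\sqrt{k|E|}$ points of $E$. Theorem A.1 lists all such $a$ in polynomial time, and so $f$ can be evaluated in polynomial time.

If at most one formula is satisfiable, then $f$ is $\rho$-Lipschitz and $T_s\in\mathcal S_{p^2+1}(\kappa)$. If only $A$ is satisfiable, (4) gives $h(0,0)\ge1/(1-\nu^2)$ for every representation. If only $B$ is satisfiable, (4) and (5) give $h(0,0)\le1/\nu^2$. For $\nu$ close to $\rho$ we have $K/\nu^2<1/(1-\nu^2)$. A $K$-estimate then identifies the satisfiable formula whenever there is exactly one.

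We finish with the argument of Even, Selman and Yacobi [17]. Given a formula, let $A$ and $B$ result from setting its first variable to $0$ and to $1$. Run the supposed algorithm for its allotted time and keep the formula it identifies, or either formula if it gives no answer. This preserves satisfiability: if both are satisfiable either choice will do, and if exactly one is, the choice is correct. Repeating for every variable decides SAT in polynomial time.

For the last assertion, take $B$ unsatisfiable. If $A$ is unsatisfiable, then $f\equiv1$ and $G_{T_s}(0,0)=1$. Otherwise $G_{T_s}(0,0)\ge1/(1-\nu^2)$, which exceeds $K$ for $\nu$ close to $\rho$. $\square$

## 5 The Gradient Case

A gradient $T=\nabla\varphi$ has the *Fenchel representation* $\varphi(x)+\varphi^*(x^*)$. Here the choice of representation does matter. The Fenchel gap is easy to estimate, while the Fitzpatrick gap remains hard up to a logarithmic factor. The hard instance is built from the function $-\ln t$ of [1, Example 6.1].

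**Theorem 5.1 (Gradients)** *Let $\kappa>1$ and $n\ge2$, and consider the class $\mathcal G_n(\kappa)$.*

*i) For every $K>1$, the Fenchel gap can be estimated within the factor $K$ by a number of queries depending only on $\kappa$ and $K$.*

*ii) The same is true of $G_T$ for every $K>2+\frac12\ln\kappa$.*

*iii) If $1\le K<\rho^{-2}\ln\Lambda$, then estimating $G_T(0,0)$ within the factor $K$, with probability $2/3$, requires $N\ge ce^{cn}$, where $c=c(\kappa,K)>0$.*

*Moreover, $\rho^{-2}\ln\Lambda>\max\{1,\ \frac12\ln\kappa-\ln4\}$.*

**Proof:** i) Subtracting a linear function from $\varphi$, we may take $x^*=0$. The Fenchel gap is then $\Delta:=\varphi(x)-\min\varphi$. After $j$ gradient steps with step size $1/L$ we reach $y$ with $\varphi(y)-\min\varphi\le(1-1/\kappa)^j\Delta$. Strong convexity gives $\|x-y\|^2\le8\Delta/\mu$. Hence a Riemann sum with $j$ equally spaced nodes computes

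$$\varphi(x)-\varphi(y)=\int_0^1\langle T(y+t(x-y)),x-y\rangle\,dt$$

with error at most $8\kappa\Delta/j$. The relative error in $\Delta$ thus tends to zero at a rate depending only on $\kappa$.

ii) Put $G:=G_T(x,0)$, so that $G\le\Delta$. By i), it suffices to prove $\Delta\le(2+\frac12\ln\kappa)G$. We may assume that $x$ is not the minimizer. Let $e$ be the unit vector from $x$ towards the minimizer, and let $\chi(t):=-\langle T(x+te),e\rangle$. Then $\Delta=\int_0^\infty\chi_+$ and $t\chi(t)\le G$, and the slopes of $\chi$ lie in $[-L,-\mu]$. With $t_1:=\sqrt{G/L}$ and $t_2:=\sqrt{G/\mu}$, we obtain

$$\Delta\le\int_0^{t_1}\Big(\frac G{t_1}+L(t_1-t)\Big)dt+\int_{t_1}^{t_2}\frac Gt\,dt+\int_{t_2}^\infty\Big(\frac G{t_2}-\mu(t-t_2)\Big)_+dt.$$

The three terms equal $\frac32G$, $\frac12G\ln\kappa$ and $\frac12G$.

iii) To a proper lower semicontinuous convex function $\psi$, associate the operator whose graph consists of the points

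$$[u,w]=\Big[\frac{a+b}{2\rho},\frac{a-b}2\Big],\qquad b\in\partial\psi(a).$$

Since $\langle a,b\rangle=\rho^2\|u\|^2-\|w\|^2$, and likewise for differences, monotonicity of $\partial\psi$ gives (2). Recall that $\mu=(1-\rho)/(1+\rho)$, and put $\lambda:=(1+\rho)/(2\rho)$. In the original coordinates,

$$x=\lambda(a+\mu b),\qquad x^*=\mu x+\lambda(1-\mu^2)b.$$

Here $b$ is the gradient, at $x/\lambda$, of the Moreau envelope of $\psi$ with parameter $\mu$. So the operator is an everywhere defined gradient, and it belongs to $\mathcal G_n(\kappa)$.

Take $m=n-1$ and $0<\varepsilon<1$. Put $W:=\sqrt\Lambda$, and define $S>0$ by $(1-\varepsilon)S^2=\Lambda-1-\ln\Lambda$. On $\mathbb R\times\mathbb R^m$, let

$$\psi_0(t,\xi):=-\ln t+\varepsilon S\|\xi\|,\qquad\ell(t,\xi):=1+\ln W-Wt+S\langle\theta,\xi\rangle,$$

with $\psi_0=+\infty$ for $t\le0$. Put $\psi_\theta:=\max\{\psi_0,\ell\}$, and let $T_0$ and $T_\theta$ be the associated operators.

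If $b\in\partial\psi_0(a)$ and $a=(t,\xi)$, then $\langle a,b\rangle\ge-1$ and $\|w\|\ge(t+1/t)/2\ge1$. Therefore

$$\|w\|^2-\|u\|^2=-\rho^{-2}\langle a,b\rangle-(\rho^{-2}-1)\|w\|^2\le1,$$

and so $G_{T_0}(0,0)\le1$.

On the other hand, $\ell$ and $\psi_0$ agree at $a=(W,S\theta)$, by the choice of $S$. Hence $(-W,S\theta)\in\partial\psi_\theta(a)$, and

$$G_{T_\theta}(0,0)\ge\Lambda-S^2/\rho^2.$$

As $\varepsilon\downarrow0$, the right-hand side tends to $\rho^{-2}\ln\Lambda$. Fix $\varepsilon$ so that it exceeds $K$. No output is then valid for both operators.

If $\xi\in\Gamma_\theta$, then $\ell(t,\xi)\le\psi_0(t,\xi)$, so $\partial\psi_0(t,\xi)\subset\partial\psi_\theta(t,\xi)$. Each query to $T_0$ reveals one graph point. When the corresponding $\xi$ lies in $\Gamma_\theta$, that point also lies on the graph of $T_\theta$, and the answers agree. By (6), we must have $2Ne^{-m\varepsilon^2/2}\ge\frac13$.

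The final assertion follows from $-\ln(1-\rho^2)>\rho^2$ and $\Lambda>\sqrt\kappa/4$. $\square$

**Remark 5.1** We have determined the best factor exactly for $\mathcal S_n(\kappa)$. For $\mathcal L_n(\kappa)$ it is determined only up to a multiplicative constant, and for the Fitzpatrick gap on $\mathcal G_n(\kappa)$ only up to an additive constant. $\diamond$

## 6 Related Examples

**Example 6.1 (The regularized gap function)** For a $\mu$-strongly monotone map $T$, consider

$$h(x,x^*):=\sup_y\Big\{\langle T(y),x-y\rangle+\langle x^*,y\rangle+\frac\mu2\|x-y\|^2\Big\}.$$

This function is lower semicontinuous and convex, and it dominates $F_T$. By strong monotonicity it equals $q$ on the graph, so $h\in\mathcal H(T)$. Its section $h(\cdot,0)$ is the regularized gap function $\widehat G_T$ of [1, Section 5.3], which originates with Nesterov and Scrimali [18].

Take $\kappa=400$, so that $\Lambda-1=361/80$. Theorem 4.1 with $\delta=1/3$ shows that estimating $\widehat G_T(0)$ within a factor of two on $\mathcal S_n(400)$ takes at least $\frac1{12}e^{m/6}$ queries, where $m=\lfloor n/2\rfloor-1$. $\diamond$

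**Example 6.2 (Variational inequalities on a ball)** Let $\mathbb B$ be the closed unit ball. Let $F$ be monotone and $3$-Lipschitz, with $\|F(0)\|=\omega\in(0,\frac12]$, and let $T:=F+N_{\mathbb B}$. Then $G_T(0,0)=\max_{y\in\mathbb B}\langle F(y),-y\rangle$. The test point $y=-F(0)/6$ and monotonicity give

$$\omega^2/12\le G_T(0,0)\le\omega.$$

Now take $F=T_{f_\pm}$ from the proof of Theorem 4.1, with $\rho=1$, $\delta=\frac12$ and $r=\omega/2$. The graph points used in (13), and in (12) with $R=\frac12$, lie over $\mathbb B$. Thus every $h\in\mathcal H(T)$ satisfies

$$h(0,0)\le\omega^2/2\ \text{ for }f_-,\qquad h(0,0)\ge\omega/3\ \text{ for }f_+.$$

Distinguishing these cases with probability $2/3$ takes at least $\frac1{12}e^{m/4}$ evaluations of $F$, however small $\omega$ is. With fewer evaluations, one cannot tell whether the gap is of the order of the residual or of its square. $\diamond$

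## Appendix

We state the two quoted results in the form in which we use them.

**Proposition A.1 (Hoeffding [19])** *Let $\theta$ be uniform on $\{\pm m^{-1/2}\}^m$. For all $\xi\in\mathbb R^m$ and $\varepsilon>0$,*

$$\Pr\big[|\langle\xi,\theta\rangle|>\varepsilon\|\xi\|\big]\le2e^{-m\varepsilon^2/2}.$$

**Theorem A.1 (Guruswami and Sudan [20])** *Given a prime $p$, an integer $1\le k<p$ and a set $E\subset\mathbb F_p\times\mathbb F_p$, one can list, in time polynomial in $p$, all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{k|E|}$ points of $E$.*
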